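# Boosting the Neuron Efficiency of Certifiably Robust L-infinity Distance Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022a) proved that every $r$-separated dataset of $n$ points can be classified with certified radius $r$ by an $\ell_\infty$-distance net with $n$ hidden neurons. Their deeper construction also spends one neuron per sample. This paper makes two contributions. (i) In every fixed dimension and for every $\eta>0$, a net of constant depth with $K+O(n^{1/2+\eta})$ hidden neurons suffices, where $K$ is the number of classes. We add no assumption on the data, and every sample keeps the margin it had in the original construction. The bound is $K+n^{1/2+o(1)}$ in dimensions up to $(\log n)^\theta$, for any $\theta<1/3$. (ii) The exponent $1/2$ is optimal at every depth, and a restriction on the dimension is unavoidable: $n^{1-o(1)}$ neurons can be necessary in dimension $(\log n)^{\omega(1)}$. The upper bound follows from a general result on interpolating Lipschitz data exactly, with no loss in the Lipschitz constant.

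## 1 Introduction

Small changes to an input can alter the prediction of an accurate neural network. Lipschitz architectures offer a simple defense, since a large output margin proves that no small change can do so. For $\ell_\infty$ perturbations, a leading example is the $\ell_\infty$-distance net of Zhang et al. (2021), which is 1-Lipschitz for all values of its parameters.

Zhang et al. (2022a) showed that this constraint costs nothing in certified accuracy on a separated dataset. If differently labeled samples are more than $2r$ apart, a two-layer net with $n$ hidden neurons certifies all $n$ samples at radius $r$. That net is a nearest neighbor classifier with one neuron per sample. In contrast, ReLU networks can memorize $n$ samples with $O(\sqrt n)$ neurons when no robustness is required (Yun et al., 2019). This raises the question of whether a linear number of neurons is the price of certifying the full radius.

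In this paper, we show that the answer depends on the dimension. In low dimension, $n^{1/2+o(1)}$ neurons, plus one per class, reproduce the nearest neighbor margins exactly. The samples may be arbitrary real vectors, and the bound does not depend on their diameter or precision, or on $r$. The main idea is to find regions of the input space whose subnetworks can share neurons, so that $m$ subnetworks cost about as much as $\sqrt m$ of them.

We then prove lower bounds that hold at every depth. They show that the exponent $1/2$ cannot be improved, and that the optimal exponent moves from $1/2$ toward $1$ as the dimension passes through the polylogarithmic range.

## 2 Preliminary

An $L$-layer $\ell_\infty$-distance net $g$ maps $x^{(0)}=x\in\mathbb R^d$ to $g(x)=x^{(L)}\in\mathbb R^K$ by

$$x^{(l)}_i=\|x^{(l-1)}-w^{(l,i)}\|_\infty+b_i^{(l)}.$$

Its *hidden neurons* are all the neurons in layers $1,\dots,L-1$. There are no skip connections. Every neuron is a 1-Lipschitz function of $x$ in $\ell_\infty$-norm. Consequently, a sample $(x,y)$ is *certified at radius $\epsilon$* when

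$$\mathsf{margin}(x,y;g):=g_y(x)-\max_{y'\ne y}g_{y'}(x)>2\epsilon.$$

We consider datasets $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ with $n\ge4$ in which each of the $K\ge2$ labels occurs. Write

$$\Delta_i=\min_{j:\,y_j\ne y_i}\|x_i-x_j\|_\infty .$$

**Definition 2.1** (Yang et al., 2020). The dataset $\mathcal D$ is *$r$-separated* if $\Delta_i>2r$ for all $i$.

**Theorem 2.2** (Zhang et al., 2022a, Theorem 3.2). *Every $r$-separated dataset of size $n$ is certified at radius $r$ by a two-layer $\ell_\infty$-distance net with $n$ hidden neurons.*

Their net has margin $\Delta_i$ at $x_i$. They also give an $L$-layer version of width $\lceil n/(L-1)\rceil+K+2d$, whose total size remains at least $n$.

Throughout, $\log$ has base 2. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

## 3 Expressive Power of Small $\ell_\infty$-distance Nets in Robust Classification

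Our main result has the same hypothesis and the same robustness guarantee as Theorem 2.2. It involves an integer $k\ge1$ that trades depth for size through the quantity

$$E=\frac{d^2\log n}{k}+(k+d^2)\big(d\log(2d)+\log\log n\big).$$

**Theorem 3.1.** *Let $\mathcal D$ be an $r$-separated dataset of $n$ points in $\mathbb R^d$ with $K$ classes. For every integer $k\ge1$, there is an $\ell_\infty$-distance net $g$ with at most $16^{k+2d}+3$ layers and at most*

$$K+\sqrt n\cdot2^{O(E)}$$

*hidden neurons such that $\mathsf{margin}(x_i,y_i;g)=\Delta_i$ for all $i$. In particular, its certified accuracy on $\mathcal D$ at $\epsilon=r$ is 100%.*

Taking $k$ to be a large multiple of $d^2/\eta$, or $k=\lceil(\log n)^{2/3}\rceil$, gives the two parts of the following corollary.

**Corollary 3.2.** *The same guarantee is attained:*

1. *for fixed $d$ and $\eta>0$, with $O_{d,\eta}(1)$ layers and $K+O_{d,\eta}(n^{1/2+\eta})$ hidden neurons;*
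2. *for $d\le(\log n)^\theta$ with fixed $\theta<1/3$, with $K+n^{1/2+o(1)}$ hidden neurons.*

The construction applies to any Lipschitz data.

**Theorem 3.3.** *Let $X\subset\mathbb R^d$ have $n\ge4$ points, and let $v:X\to\mathbb R$ be 1-Lipschitz in $\ell_\infty$-norm. For every integer $k\ge1$, some $\ell_\infty$-distance net with at most $16^{k+2d}+2$ layers and $\sqrt n\cdot2^{O(E)}$ neurons equals $v$ on $X$.*

*Proof sketch.* We cover the data by regions that each contain a small fraction of the points, and solve each region recursively. The regions fall into a few families, and within each family the recursive solutions share neurons at square-root cost. Joining the local solutions requires further interpolation problems, each with one variable fewer. We therefore induct on both the number of points and the number of variables. Theorem 3.1 follows by interpolating $\lceil\log K\rceil$ functions that encode the labels. Section 4 states the steps, and Appendix A gives the full proofs. ∎

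**Remark 3.4.** For quantized inputs, a smaller saving persists in much higher dimension. If the samples lie in $\{0,\dots,\nu-1\}^d$ and $2d\nu\le\sqrt n$, then four layers and $K+O(n\log(2d\nu)/\log n)$ hidden neurons give the margins $\Delta_i$. See Appendix B.

## 4 Investigating the Construction of Small Nets

### 4.1 The Difficulty at the Full Radius

Small memorizing networks usually compute an address for the input and then look up its label. Computing the address amplifies small differences between inputs, which a 1-Lipschitz layer cannot do. Rounding the data is also ruled out, because $\Delta_i-2r$ may be arbitrarily small. We need a lookup that loses nothing in the Lipschitz constant, even when the data occupy many different scales.

### 4.2 Sharing Neurons Across Regions

For $z\in\mathbb R^D$, let $\max(z)$ and $\min(z)$ denote its largest and smallest coordinates.

A *circuit* on $\mathbb R^D$ is a sequence of layers of *gates*. A gate computes $\max_e(u_e+c_e)$ or $\min_e(u_e+c_e)$. Here the $u_e$ form a nonempty subset of the preceding layer, and the $c_e$ are real constants. The first layer reads the input coordinates. The *depth* is the number of layers, and the *width* is the largest number of gates in a layer. One-input gates copy values, so running circuits side by side adds their widths.

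A function $v$ on a subset of $\mathbb R^D$ is *admissible* if

$$v(x)-v(x')\le\max(x-x')\qquad\text{for all }x,x'.$$

Coordinates are admissible, and shifts, maxima and minima preserve admissibility. Hence every gate $u$ is admissible on $\mathbb R^D$. In particular, $u(x+t\mathbf 1)=u(x)+t$.

**Definition 4.1.** A *block* is a set $\{x\in\mathbb R^D:x_j-x_l\in I_{jl}\text{ for all }j<l\}$, where the $I_{jl}$ are intervals. Pairwise disjoint blocks $Q_1,\dots,Q_m$ form a *wedge* if there are *anchors* $p_1,\dots,p_m\in\mathbb R^D$ such that

$$\max(x-p_i)-\min(x'-p_{i'})\le\max(x-x')\qquad(i\ne i',\ x\in Q_i,\ x'\in Q_{i'}).\tag{1}$$

Condition (1) guarantees that admissible functions vanishing at the respective anchors can be used on the different blocks without conflict. This allows them to share gates.

**Lemma 4.2 (Sharing).** *Let $Q_1,\dots,Q_m$ be a wedge. Let $F_1,\dots,F_m$ be single-output circuits on $\mathbb R^D$ of depth at most $L$ and width at most $W$, where $W\ge D$. There are at most $D+4m$ admissible functions on $\bigcup_iQ_i$ with the following properties:*

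1. *On each block, each of them agrees with a single gate reading the input coordinates.*
2. *A circuit of depth $8L$ and width at most $12\sqrt m\,W$, reading these functions, outputs $F_i-F_i(p_i)$ on $Q_i$ for every $i$.*

The next lemma shows that a few wedges cover any point set. Their number depends only on the dimension. Let $V=\{x\in\mathbb R^D:\sum_jx_j=0\}$.

**Lemma 4.3 (Covering).** *Let $D,q\ge2$ and $s\ge1$ be integers, and let $X\subset V$ satisfy $s<|X|\le qs$. Then $X$ is covered by $D^{O(D)}q^3$ blocks, each containing at most $s$ points of $X$. These blocks can be partitioned into $D^{O(D)}$ wedges.*

Finally, local solutions can be joined by solving problems with fewer variables.

**Lemma 4.4 (Gluing).** *Let $D\ge2$, and let $v$ be admissible on a finite set $X\subset\mathbb R^D$ covered by blocks $Q_1,\dots,Q_m$. Let $u_1,\dots,u_m$ be functions on $X$ such that $v-u_i$ is constant on $X\cap Q_i$. Put $M=(2mD^2+1)^D$. Then two layers of width at most $M$ compute $v$ on $X$ from the $u_i$ and at most $M^2$ further functions. Each further function is an admissible function of $D-1$ of the coordinates.*

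## 5 Limits of Further Improvement

The following theorem shows that the exponent in Corollary 3.2 is optimal, that two layers cannot attain it, and that it cannot hold in all dimensions. The proof is in Appendix C.

**Theorem 5.1.** *The following statements hold for $K=2$.*

1. *For every $d$, some 1-separated dataset of $n$ points in $\mathbb R^d$ requires $\Omega(\sqrt{n/\log n})$ hidden neurons for certification at radius 1, at any depth.*
2. *For every $d$, some such dataset requires at least $(n-4)/4$ hidden neurons in a two-layer net.*
3. *Let $n$ be even and sufficiently large, let $(3\ln n)^3\le d\le n$, and put $t=\lceil6\ln n/\ln d\rceil$. There is a dataset of size $n$ in $\{-1,0,1\}^d$ that is $r$-separated for every $r<1$ and has the following property. Every net that certifies it at radius $3/4$, at any depth, has $N$ hidden neurons with $2N+1\ge n/(28t^t)$.*

For two classes, the worst-case number of hidden neurons at $\epsilon=r$ is therefore as follows.

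| Dimension | Hidden neurons |
|---|---|
| $d\le(\log n)^\theta$, fixed $\theta<1/3$ | $n^{1/2+o(1)}$ |
| $d=(\log n)^C$, fixed $C>12$ | between $n^{1-6/C-o(1)}$ and $n$ |
| $d=n^\gamma$, fixed $0<\gamma\le1$ | $\Theta_\gamma(n)$ |

## 6 Related Work

**Lipschitz networks.** The closest work is Zhang et al. (2022a), whose theorem we improve. We reuse their device of implementing a maximum by a distance neuron with large weights. Zhang et al. (2022b) showed that two-layer $\ell_\infty$-distance nets represent all Boolean functions and order statistics. González-Sanz et al. (2026) give width–depth trade-offs for approximation by norm-constrained GroupSort networks. For merely Lipschitz targets, their Lipschitz bound grows with the width. Hong et al. (2026) realize the McShane–Whitney formula on $n$ points by a ReLU network of width $O(n)$. To our knowledge, no sublinear neuron bound was previously known in the setting of Theorem 2.2.

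**Memorization by ReLU networks.** Without robustness, $O(\sqrt n)$ neurons suffice (Yun et al., 2019), as do $\tilde O(\sqrt n)$ parameters for separated data (Vardi et al., 2022). Robust versions are studied by Yu et al. (2024), Egosi et al. (2025) and Kim et al. (2025). For $\ell_2$ perturbations, Kim et al. obtain $\tilde O(\sqrt n)$ parameters when the ratio of radius to separation is $O(1/(n\sqrt d))$, and $\tilde O(nd^2)$ near the full radius. These robust constructions concern width or parameter counts in a different architecture, and do not require every layer to be 1-Lipschitz.

**Circuit complexity and geometry.** Several of our ingredients have classical origins. The row-and-column layout in Lemma 4.2 and the shared table in Appendix B follow Lupanov's approach to circuit synthesis (see Jukna, 2012). Dančík (1996) obtained the square-root saving for Boolean circuits of unbounded fan-in. Lemma 4.4 combines the extension formula of McShane (1934) with the dimension reduction of Bentley (1980). The balls and shells of Lemma 4.3 are modeled on Whitney covers and approximate Voronoi diagrams (Har-Peled, 2001). Theorem 5.1(3) adapts bottleneck counting (Haken, 1995; Berg and Ulfberg, 1999; Jukna, 1999), guided by the link between three-valued and monotone computation (Ikenmeyer et al., 2019). What we add is the wedge condition, under which sharing is exact, and a recursion that applies it to arbitrary real data.

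## 7 Conclusion

In low dimension, $\ell_\infty$-distance nets certify every separated dataset at the full radius with $K+n^{1/2+o(1)}$ hidden neurons, and the exponent is optimal. In polynomial dimension, one neuron per sample is optimal up to a constant factor.

Several questions remain. Our bounds are asymptotic and give no saving at the sizes of MNIST or CIFAR-10. They reduce the number of neurons, not the number of parameters. We do not know whether $O_d(\sqrt n)$ neurons suffice for two classes, or the precise dimension at which the exponent leaves $1/2$.

## Appendix A. Proof of Theorems 3.1 and 3.3

### A.1 Proof of Lemma 4.2

For $x\in Q_i$, put $\top(x)=\max(x-p_i)$ and $\bot(x)=\min(x-p_i)$. Suppose a function is admissible on each block and lies between $\bot$ and $\top$. By (1), it is then admissible on the union of the blocks.

**The input functions.** Let $\mu=\lceil\sqrt m\rceil$, and place the indices $i$ in distinct cells $(a,b)$ of a $\mu\times\mu$ array. For a set $J$ of indices, define the *selector* $\sigma_J$ to equal $\top$ on the blocks indexed by $J$ and $\bot$ on the others. We use:

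- the $D$ local coordinates, equal to $(x-p_i)_j$ on $Q_i$;
- the $4\mu$ selectors of the rows, the columns, and their complements.

These functions are admissible by the observation above, and each agrees with a single gate on each block.

**A common shape.** Replace each layer of each $F_i$ by a max layer followed by a min layer, copying values where needed. After padding, all the circuits have $2L$ alternating layers of $2W$ gates, with the output in the same position.

Normalize every gate and input $u$ of $F_i$ to $\tilde u=u-u(p_i)$. Admissibility gives $\bot\le\tilde u\le\top$ on $Q_i$. All normalized values vanish at $p_i$. Thus a max gate takes the form $\max_e(\tilde u_e-w_e)$ and a min gate takes the form $\min_e(\tilde u_e+w_e)$, with all $w_e\ge0$.

**Simulating a layer.** For each position $e$ in the current layer, we maintain a value $U_e$ that equals, on every $Q_i$, the normalized gate in that position of $F_i$. Initially these values are the local coordinates.

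Consider a position $f$ in the next layer, and suppose it is a max layer. Let $w^{ab}_{fe}\ge0$ be its weights in the circuit indexed by $(a,b)$. In four layers, compute

$$P_{a,e}=\min(U_e,\sigma_{\mathrm{row}\,a}),\qquad R_{b,f}=\max_{a,e}\big(P_{a,e}-w^{ab}_{fe}\big),$$

$$T_{b,f}=\min(R_{b,f},\sigma_{\mathrm{column}\,b}),\qquad U'_f=\max_bT_{b,f}.$$

Absent wires, empty cells and empty columns are omitted.

Let $x$ lie in the block indexed by $(a_0,b_0)$. Then $P_{a_0,e}=U_e$, and $P_{a,e}=\bot$ for $a\ne a_0$. In $R_{b_0,f}$, the terms with $a=a_0$ have the desired value $\tilde u_f\ge\bot$ as their maximum. All other terms are at most $\bot$, because the weights are nonnegative. Hence $T_{b_0,f}=R_{b_0,f}=\tilde u_f$. For $b\ne b_0$ we have $T_{b,f}\le\bot$, so $U'_f=\tilde u_f$.

For a min layer, exchange min and max, add the weights instead of subtracting them, and use the complementary selectors. The same argument applies with $\top$ and $\bot$ exchanged.

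Including copies of the selectors, each layer has at most $2\mu W+4\mu\le12\sqrt m\,W$ gates. The total depth is $8L$. ∎

### A.2 Proof of Lemma 4.3

Write $|z|_*=\max(z)-\min(z)$. This is a norm on $V$, and all distances in this proof refer to it. For $z\in V$,

$$\|z\|_\infty\le|z|_*\le D\max(z).\tag{2}$$

We also use the standard volume bound: a ball of radius $\rho$ in $V$ contains at most $(1+2\rho/\sigma)^D$ points at mutual distance at least $\sigma$.

**Step 1: two kinds of blocks.** Let $c\in V$ and $\beta>0$. The *ball block* $\{x:|x-c|_*\le\beta\}$ has anchor $c$.

For $\alpha\ge0$ and $\emptyset\ne I\subsetneq[D]$, the *shell block of type $I$* is

$$\{x:\ |x-c|_*\le\beta,\quad(x-c)_j-(x-c)_l\ge\alpha/D\ \text{ for all }j\in I,\ l\notin I\}.$$

Its anchor is $p=c+\gamma(\mathbf 1_I-\mathbf 1_{I^c})$, where $\gamma=\alpha/(2D)$. For $x$ in this block, the coordinates of $x-p$ in $I$ are at least as large as those outside $I$. Therefore

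$$\max(x-p)=\max(x-c)-\gamma,\qquad\min(x-p)=\min(x-c)+\gamma.\tag{3}$$

As $I$ varies, these blocks cover $\{x:\alpha\le|x-c|_*\le\beta\}$. To see this, split the sorted coordinates of $x-c$ at their largest gap.

**Step 2: compatible pairs.** Consider two blocks $Q,Q'$ from Step 1, using primes for the parameters of $Q'$. We claim that they are disjoint and satisfy (1) in both orders if either of the following holds:

- **(Far)** $|c-c'|_*\ge4D\max(\beta,\beta')$.
- **(Nested)** $Q$ is a shell block and $\tau:=|c-c'|_*+\beta'\le\alpha/(4D)$.

Disjointness follows from the triangle inequality. In the nested case we also use that $|x-c|_*\ge\alpha/D$ on $Q$.

Blocks and inequality (1) are invariant under adding multiples of $\mathbf 1$ to $x$ or $x'$. We may therefore take $x\in Q\cap V$ and $x'\in Q'\cap V$.

In the far case, the left side of (1) is at most $\beta+\beta'$. By (2), the right side is at least $|c-c'|_*/D-\beta-\beta'\ge\beta+\beta'$. This argument is symmetric in the two blocks.

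In the nested case, $\|x'-c\|_\infty\le\tau$ and $\|x'-p'\|_\infty\le\tau$. Using (3) and $2\tau\le\gamma$,

$$\max(x-p)-\min(x'-p')\le\max(x-c)-\gamma+\tau\le\max(x-x'),$$

$$\max(x'-p')-\min(x-p)\le\tau+\max(c-x)-\gamma\le\max(x'-x).$$

This proves the claim.

**Step 3: centers and scales.** For $x\in X$, let $R(x)>0$ be the least radius of a closed ball about $x$ containing more than $s$ points of $X$. Scan these balls by increasing radius, keeping each one that is disjoint from those already kept. Let $Y$ be the set of kept centers, and let $\delta(x)$ be the distance from $x$ to $Y$. Then

$$|Y|<q,\qquad\delta(x)\le2R(x)\quad(x\in X).\tag{4}$$

Form a set $H$ containing $0$ and all distances between points of $Y$. For each $y\in Y$, sort the distances from $y$ to the points of $X$. Add to $H$ those of ranks $s,2s,\dots$, together with the largest one. Then $|H|\le2q^2$.

Call a pair $a<b$ of consecutive elements of $H$ a *gap*. No distance within $Y$ lies in $(a,b)$. Moreover, for each $y\in Y$, fewer than $s$ points of $X$ have their distance from $y$ in $(a,b)$.

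**Step 4: shell blocks.** Put $C=8D$. For each gap $(a,b)$, choose a maximal subset of $Y$ with mutual distances greater than $a$. These distances are then at least $b$. About each chosen center, take the shell blocks of all types with $\alpha=Ca$ and $\beta=b/C$. This gives at most $2^{D+1}q^3$ blocks.

Each contains at most $s$ points of $X$. If $a>0$, the distances of its points from the center lie in $[8a,b/C]\subset(a,b)$. If $a=0$, they lie in $(0,b)$, except for the center itself.

The blocks of any one type form a wedge. Two such blocks from the same gap are far. Now take gaps with $a'<b'\le a<b$. If the two centers are at distance at least $b$, the blocks are far. Otherwise that distance is at most $a$. Then $\tau\le2a=\alpha/(4D)$, and the blocks are nested.

**Step 5: the remaining points.** Given $x\in X$, choose a gap with $a\le\delta(x)\le b$. Some center $c$ chosen for this gap satisfies $\delta(x)\le|x-c|_*\le\delta(x)+a$. If $Ca\le\delta(x)\le b/(2C)$, then $\alpha\le|x-c|_*\le\beta$, so $x$ is already covered. Every uncovered point therefore satisfies

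$$h/(2C)\le\delta(x)\le Ch\qquad\text{for some positive }h\in H.\tag{5}$$

Scan the uncovered points by decreasing $\delta$. Whenever a point $x$ is still uncovered, add the ball block with center $x$ and radius $\delta(x)/C$. By (4), this radius is less than $R(x)$, so the block contains at most $s$ points. Distinct centers of these blocks satisfy

$$|x-x'|_*>\max(\delta(x),\delta(x'))/C.\tag{6}$$

Fix $y\in Y$ and a positive $h\in H$. The centers that are nearest to $y$ and satisfy (5) lie within $Ch$ of $y$ and are $h/(2C^2)$-separated. Thus there are at most $2q^3(1+4C^3)^D$ ball blocks in total.

Say that two ball blocks *conflict* if they are not far, that is, if $|x-x'|_*<\max(\delta(x),\delta(x'))/2$. Since $\delta$ is 1-Lipschitz, $\delta(x)$ and $\delta(x')$ are then within a factor of 2. The centers that conflict with $x$ therefore lie within $\delta(x)$ of $x$, and by (6) they are $\delta(x)/(2C)$-separated. There are at most $(1+4C)^D$ of them.

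Greedy coloring now partitions the ball blocks into at most $(1+4C)^D+1$ wedges. Adding the fewer than $2^D$ wedges from Step 4 completes the proof. ∎

### A.3 Proof of Lemma 4.4

The blocks are defined by at most $mD^2$ hyperplanes of the form $x_j-x_l=c$. Partition $X$ into *cells* according to the signs, in $\{-,0,+\}$, of the expressions $x_j-x_l-c$.

Any $h$ hyperplanes in $\mathbb R^D$ give at most $(2h+1)^D$ sign vectors. This follows from the usual recurrence $f(h,D)\le f(h-1,D)+2f(h-1,D-1)$. Hence there are at most $M$ cells.

Each cell $S$ lies in some block $Q_i$. Let $v_{S,S}$ be $u_i$ plus the constant that makes it equal to $v$ on $S$.

Distinct cells $S,S'$ differ in one of the signs. So there are coordinates $j\ne l$ with $x_j-x_l\le a_j-a_l$ for all $a\in S$ and $x\in S'$. For these pairs $x_j-a_j\le x_l-a_l$, and coordinate $j$ can be omitted from $\max(x-a)$. Define

$$v_{S,S'}(x)=\min_{a\in S}\Big(v(a)+\max_{j'\ne j}(x_{j'}-a_{j'})\Big).$$

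This is an admissible function of $D-1$ coordinates. It is at most $v$ on $S$, as the choice $a=x$ shows. It is at least $v$ on $S'$, by admissibility of $v$.

We claim that

$$v(x)=\min_S\max_{S'}v_{S,S'}(x)\qquad(x\in X).$$

Let $x\in S_0$. For $S=S_0$, every term of the maximum is at most $v(x)$. For every $S$, the term with $S'=S_0$ is at least $v(x)$. This proves the identity, which describes the two required layers. ∎

### A.4 The Recursion

Fix integers $n,D_0,q\ge2$. Let $m=D_0^{O(D_0)}q^3$ and $\Lambda=D_0^{O(D_0)}$ bound the numbers of blocks and wedges in Lemma 4.3 for all $D\le D_0$. Set

$$M=(2mD_0^2+1)^{D_0},\qquad\Gamma=\Lambda\log(2n),\qquad A=34\Gamma,\qquad B=6\Gamma M^3.$$

**Proposition A.1.** *Let $1\le D\le D_0$ and $k\ge0$. Let $X\subset\mathbb R^D$ satisfy $1\le|X|\le\min(n,q^k)$. Every admissible function $v$ on $X$ is computed on $X$ by a circuit of width at most $\sqrt{|X|}\,A^kB^D$ and depth at most $16^{k+D}$.*

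*Proof.* We induct on $k+D$. If $k=0$ or $D=1$, then $v$ is the first coordinate plus a constant on $X$, and one gate suffices.

Otherwise, let $\bar x$ be the mean of the coordinates of $x$. Replace $x$ by $x-\bar x\mathbf 1$ and $v(x)$ by $v(x)-\bar x$. This preserves admissibility, so points that merge receive equal values. A circuit for the new instance also solves the old one, because $F(x+t\mathbf 1)=F(x)+t$. We may thus assume $X\subset V$. We may also assume $|X|>q^{k-1}$, since otherwise the induction hypothesis applies directly.

Write $\omega=\sqrt{|X|}\,A^kB^D$ and $\lambda=16^{k+D-1}$. By induction, any admissible function of $D-1$ coordinates can be computed on $X$, or on a subset of $X$, in width $\omega/B$ and depth $\lambda$.

Apply Lemma 4.3 with $s=q^{k-1}$ and discard the blocks that miss $X$. Split each wedge according to the value of $\lfloor\log|X\cap Q|\rfloor$. This gives at most $\Gamma$ wedges.

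Consider one of them, whose blocks each contain between $t$ and $2t$ points. The blocks are disjoint, so there are at most $|X|/t$ of them. By induction on $k$, the function $v$ is computed on each $X\cap Q_i$ by a circuit $F_i$ of width at most $\sqrt{2t}\,A^{k-1}B^D$ and depth at most $\lambda$. This width bound exceeds $D$. Lemma 4.2 therefore gives a shared circuit of depth $8\lambda$ and width at most

$$12\sqrt{|X|/t}\cdot\sqrt{2t}\,A^{k-1}B^D\le17\omega/A.$$

Its output differs from $v$ by a constant on each $X\cap Q_i$.

The shared circuit reads at most $D+4m\le M$ admissible functions, which we need only on the points of $X$ in this wedge. Each agrees with a single gate on each block. By Lemma 4.4, each can be computed in depth $\lambda+2$ and width at most $m+M^2\omega/B\le2M^2\omega/B$.

Run these constructions for all the wedges side by side. Then apply Lemma 4.4 once more, now to $v$ on all of $X$, using the shared outputs as the functions $u_i$. The total depth is at most $(\lambda+2)+8\lambda+2\le16\lambda$. The total width is at most

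$$\Gamma\Big(\frac{17}{A}+\frac{2M^3}{B}\Big)\omega+\frac{M^2}{B}\,\omega\le\Big(\frac12+\frac13+\frac16\Big)\omega=\omega.\qquad∎$$

### A.5 From Circuits to $\ell_\infty$-distance Nets

On a bounded set of inputs $z$, one distance neuron computes any expression

$$\max_{e\in J}(\sigma_ez_e+c_e),\qquad J\ne\emptyset,\quad\sigma_e\in\{-1,1\}.\tag{7}$$

Indeed, take $w_e=-\sigma_e(C+c_e)$ for $e\in J$, take $w_e=0$ otherwise, and use bias $-C$. For large $C$, we have $|z_e-w_e|=\sigma_ez_e+c_e+C$ for $e\in J$, and these terms dominate the others.

Represent a max gate by its value and a min gate by the negative of its value. Each is then of the form (7) in the representatives of the preceding layer. Thus, on any finite input set, a circuit becomes a net of the same width and depth, up to known signs of its outputs.

*Proof of Theorem 3.3.* Map $x$ to $(x,-x)\in\mathbb R^{2d}$, which takes one layer by (7). The largest coordinate of $(x,-x)-(x',-x')$ is $\|x-x'\|_\infty$, so $v$ becomes admissible.

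Apply Proposition A.1 with $D=D_0=2d$ and $q=\lceil n^{1/k}\rceil$. We have

$$\log\Gamma=O\big(d\log(2d)+\log\log n\big),\qquad\log M=O\Big(d^2\log(2d)+\frac{d\log n}{k}\Big).$$

The number of gates is therefore at most $\sqrt n\,A^kB^{2d}\,16^{k+2d}=\sqrt n\,2^{O(E)}$. Convert the circuit to a net, and add one layer to correct the sign if necessary. ∎

*Proof of Theorem 3.1.* Let $\ell=\lceil\log K\rceil$, and assign distinct codewords $e_y\in\{-1,1\}^\ell$ to the labels. For $j\in[\ell]$, define

$$v_j(x_i)=e_{y_i,j}\,\Delta_i/2.$$

If $y_i=y_{i'}$, then $|\Delta_i-\Delta_{i'}|\le\|x_i-x_{i'}\|_\infty$. If $y_i\ne y_{i'}$, both $\Delta_i$ and $\Delta_{i'}$ are at most $\|x_i-x_{i'}\|_\infty$. Hence each $v_j$ is 1-Lipschitz.

Run the $\ell$ circuits from the preceding proof side by side and convert them to a single net. It has at most $16^{k+2d}+1$ layers. Since $\ell\le\lceil\log n\rceil$, it has $\sqrt n\,2^{O(E)}$ neurons.

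Using (7), add $K$ hidden neurons $h_y=\max_j(-e_{y,j}v_j)$ and the output layer $g_y=-h_y$. At $x_i$, the output is $\Delta_i/2$ for $y=y_i$ and $-\Delta_i/2$ for every other label. The margin is $\Delta_i>2r$. ∎

## Appendix B. Quantized Inputs

We prove Remark 3.4. Put $t=\lfloor\log n/(2\log(2d\nu))\rfloor\ge1$. Call the $2d\nu$ functions $\pm(x_j-c)$, with $c\in\{0,\dots,\nu-1\}$, *literals*. There are at most $(2d\nu)^t\le\sqrt n$ minima of $t$ literals, with repetition allowed.

Split each class into groups of $t$ samples, repeating a sample to fill the last group. There are at most $n/t+K$ groups. The distance to a sample is a maximum of literals. By distributivity, for each group $G$ the function $h_G(x)=\min_{a\in G}\|x-a\|_\infty$ is a maximum of minima of $t$ literals.

By (7), four successive layers compute on the data:

1. the vector $(x,-x)$;
2. the negatives of all minima of $t$ literals;
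3. all the functions $h_G$;
4. the outputs $g_y=\max_{G\text{ in class }y}(-h_G)$.

These are the nearest neighbor logits, so the margins are $\Delta_i$. The number of hidden neurons is at most $2d+\sqrt n+n/t+K$. ∎

## Appendix C. Proof of Theorem 5.1

**Part 1.** Use the points $3i\mathbf 1$, $i\in[n]$. Suppose each of the $2^n-2$ nonconstant labelings is certified at radius 1 by a net with at most $N$ hidden neurons.

Restrict such a net to inputs $\tau\mathbf 1$ with $0\le\tau\le3n$. Replace every neuron $u$ by $\tilde u=u-u(0)$, and treat all input coordinates as the single input $\tau$. Then $|\tilde u|\le3n$, and

$$\tilde u=\max_{e,\ \sigma=\pm1}(\sigma\tilde u_e-w_{e,\sigma}),\qquad w_{e,\sigma}\ge0.$$

Terms with $w_{e,\sigma}>6n$ never attain the maximum, so delete them. Round the other weights to the nearest multiple of $1/(N+1)$. There are at most $N+1$ layers, so each output changes by at most $1/2$.

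The function $g_1-g_2$ is 2-Lipschitz and changes sign on the segment. Hence $|g_1(0)-g_2(0)|\le6n$. Round this offset to the nearest integer.

The rounded description determines $g_1-g_2$ to within $3/2$. Since all margins exceed 2, it determines the labeling. There are at most $2^N$ choices of layer sizes, so

$$2^n-2\le2^N\,\big(6n(N+1)+2\big)^{2(N+2)^2}\,(12n+1).$$

This gives $N=\Omega(\sqrt{n/\log n})$.

**Part 2.** Label the same points alternately. On the line $\tau\mathbf 1$, every hidden neuron of a two-layer net has the form $|\tau-c|+b$. Each output is therefore the maximum of $N$ functions $-|\tau-c|+b'$ and two lines of slopes $\pm1$.

The difference of any two of these functions is monotone. With ties broken in a fixed order, each of them is thus the maximizer on an interval. So each output has at most $2N+2$ linear pieces, and $g_1-g_2$ has at most $4N+3$. Alternating signs at $n$ points require at least $n-1$ pieces, which gives $N\ge(n-4)/4$.

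**Part 3.** Put $p=d^{-1/3}$. Draw two families of $n/2$ subsets of $[d]$, including each element in each set independently with probability $p$. For large $n$, the following hold simultaneously with positive probability.

- **(a)** Every set of the first family meets every set of the second. The failure probability is at most $n^2e^{-p^2d}\le1/n$.
- **(b)** Every $t$-element subset of $[d]$ lies in at most 7 of the sets. The failure probability is at most $d^tn^8p^{8t}=n^8d^{-5t/3}\le n^{-2}$.
- **(c)** Every element lies in at most $pn$ sets of the second family. By Chernoff's bound, the failure probability is at most $de^{-pn/6}=o(1)$.

Class 1 consists of the indicator vectors of the first family. Class 2 consists of the negated indicator vectors of the second. Below, $a$ denotes a sample of class 1 and $b$ a sample of class 2. By (a), $\|a-b\|_\infty=2$ for all such pairs.

Suppose $g$ has $N$ hidden neurons and all its margins exceed $3/2$. Adding the margin inequalities at $a$ and $b$, and using $g_2(b)-g_2(a)\le2$, gives

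$$g_1(a)-g_1(b)>1\qquad\text{for all }a,b.\tag{8}$$

The *nodes* are the signed input coordinates $\pm x_j$, the signed hidden neurons $\pm u$, and $g_1$. Each of the $2N+1$ non-input nodes is a maximum or a minimum of shifted nodes from the preceding layer. Call $(a,b)$ *active* at a node $\phi$ if $\phi(a)-\phi(b)>1$.

We process the nodes in layer order and delete some samples along the way. A *witness* for a sample at $\phi$ is a subset of its support, of size less than $t$, that meets the support of every surviving sample with which it is active at $\phi$. We maintain the invariant that every surviving sample has a witness at every processed node. Later deletions preserve this property.

At the node $x_j$, a pair is active exactly when both supports contain $j$. Thus $\{j\}$ or $\emptyset$ is a witness. At $-x_j$, no pair is active.

Now let $\phi=\max_e(\phi_e+c_e)$. For a surviving $a$, choose an index $e$ attaining the maximum at $a$. Every pair $(a,b)$ active at $\phi$ is active at $\phi_e$, so $a$ inherits a witness.

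To handle class 2, generate a family $\mathcal T$ of sets, starting from $\emptyset$. Given $T\in\mathcal T$ with $|T|<t$, consider the surviving class-1 samples whose supports avoid $T$. If there are any, choose one, $a_T$, that maximizes $\phi$. Add $T\cup\{j\}$ to $\mathcal T$ for each $j$ in the witness of $a_T$. Each such $j$ lies outside $T$, and $\mathcal T$ has at most $t^t$ members of size $t$. Delete every $b$ whose support contains one of these members. By (b), this deletes at most $7t^t$ samples.

For a surviving $b$, let $T$ be a largest member of $\mathcal T$ contained in its support. Then $|T|<t$. Suppose some surviving $a$ is active with $b$ and has support avoiding $T$. Since $\phi(a_T)\ge\phi(a)$, the pair $(a_T,b)$ is active too. The witness of $a_T$ then meets the support of $b$, giving a larger member of $\mathcal T$ inside that support. This is a contradiction, so $T$ is a witness for $b$.

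At a min node, exchange the roles of the two classes and choose $b_T$ to minimize $\phi$. The same argument applies.

At most $7t^t(2N+1)$ samples are deleted in total. Suppose this number is less than $n/4$. Then some $a$ survives, as do more than $n/4$ samples of class 2. By (8), the witness of $a$ at $g_1$ meets all of their supports. By (c), it meets at most $tpn$ of them. However,

$$tp\le\frac{2}{\ln d}+\frac1{3\ln n}<\frac14$$

for large $n$, a contradiction. Hence $2N+1\ge n/(28t^t)$. ∎
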